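# Total variation denoising in hyperbolic space is minimax over all images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which manifolds total variation (TV) denoising is guaranteed to improve an image, whatever the ground truth may be. In Euclidean space there is no such guarantee. We show that a symmetric Cartan–Hadamard manifold admits one exactly when it has no Euclidean factor. For Riemannian Gaussian noise we find the sharp size of the guarantee at low and at high noise levels; it is governed by the smallest mean curvature of a horosphere. Our main result concerns hyperbolic space. Below a noise level depending only on the dimension, the $\ell^2$-TV minimizer is exactly minimax at every interior pixel, over the class of all images and for every image size. For diffusion tensors the usual model has no guarantee, but measuring the variation in Hilbert's projective metric yields an asymptotically optimal one.

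## 1. Introduction

Images with values in a nonpositively curved manifold arise whenever a covariance matrix or a diffusion tensor is recorded at each pixel. A standard way of denoising them is the manifold version of the Rudin–Osher–Fatemi model [21], studied by Lellmann et al. [16] and by Weinmann, Demaret and Storath [24]. For data $f$ on an $n\times m$ grid with $N=nm\ge2$ pixels, the restored image is

$$
x=\operatorname*{argmin}_{y\in M^N}\Big\{\frac12\sum_i d^2(y_i,f_i)+\alpha\sum_{i\sim j}d(y_i,y_j)\Big\}. \tag{1.1}
$$

The second sum runs over unordered pairs of horizontal or vertical neighbors. In [24] this minimizer is computed by geodesic averaging, and its quality is measured against a ground truth $g$ by

$$
\Delta\mathrm{SNR}=10\log_{10}\frac{\sum_i d^2(f_i,g_i)}{\sum_i d^2(x_i,g_i)}.
$$

The present paper asks whether one can fix $\alpha$ so that the error decreases for *every* $g$. For scalar data this fails. The regularizer expresses a belief that $g$ has small variation, and a high-contrast checkerboard is made worse. We show that negative curvature makes the belief unnecessary.

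### 1.1. Risk bounds for total variation and shrinkage estimators

The risk of scalar TV denoising is analyzed, for instance, in [18, 11, 22]. Lin and Müller [17] obtain rates for signals in Hadamard spaces. Such bounds concern ground truths of bounded variation or with few jumps, and they degenerate when that restriction is dropped.

Improvement for every value of the parameter is the subject of Stein's phenomenon [13]. McCormack and Hoff [19] show that geodesic shrinkage toward a point asymptotically dominates the data in Hadamard spaces. They also show that the data are minimax if the noise is allowed to concentrate on a geodesic line, so some nondegeneracy of the noise is needed below. Komaki [15] relates negative curvature to the existence of shrinkage priors. Empirical Bayes denoisers are developed in [25] for positive matrices and in [12] for compact manifolds.

Our benchmark comes from the Hunt–Stein theorem [14, 3]. James and Stein [13] used the triangular group in this way to find a minimax covariance estimator, and Dey and Srinivasan [4] improved it by an orthogonally equivariant one. We also use Stein's integration by parts [23], whose Riemannian form underlies [12]. To our knowledge, neither a uniform improvement nor exact minimaxity over all images has been shown for a TV denoiser before.

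### 1.2. Guarantees for TV denoising of manifold-valued data

Let $k_i\le4$ be the number of neighbors of pixel $i$, and put

$$
\theta=\frac{(\sum_i k_i)^2}{N\sum_i k_i^2},\qquad
G(g)=\frac1N\sum_i\mathbb E\big[d^2(f_i,g_i)-d^2(x_i,g_i)\big].
$$

The factor $\theta\le1$ accounts for the image boundary and tends to $1$ as $n,m\to\infty$. We call $G(g)$ the *gain* and $\inf_gG(g)$ the *guaranteed gain*. For a symmetric Cartan–Hadamard manifold $M$ we prove the following.

- For any centered noise with a density, (1.1) has a positive guaranteed gain for some $\alpha$ if and only if $M$ has no Euclidean factor (Theorem 2).
- Let $h_-$ and $h_+$ be the smallest and largest mean curvature of a horosphere. For Gaussian noise of level $\sigma$, the best guaranteed gain of (1.1) is asymptotically $\theta h_-^2\sigma^4$, while that of an arbitrary estimator is $h_+^2\sigma^4$. This holds both as $\sigma\to0$ and as $\sigma\to\infty$ (Theorem 3).
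- In hyperbolic space $\mathbb H^\nu$ and for $\sigma\le\sigma_0(\nu)$, there is a parameter $\alpha=(\nu-1)\sigma^2/4+O(\sigma^3)$ for which (1.1) is exactly minimax at every interior pixel (Theorem 7).

In the last statement no limit is taken: no estimator has a smaller worst-case error.

### 1.3. Applications

The space of diffusion tensors has a Euclidean factor, the logarithm of the determinant, so (1.1) has no guarantee there. On tensors of determinant one it achieves asymptotically three quarters of the optimal guarantee. If the distance in the regularizer is replaced by Hilbert's projective metric, the optimal guarantee is reached asymptotically on the whole space (Theorem 9).

### 1.4. Organization of the article

Section 2 derives a basic estimate and decides when a guarantee exists. Section 3 determines its size, and Section 4 proves exact minimaxity. Section 5 treats positive matrices.

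## 2. A guaranteed gain in nonpositive curvature

### 2.1. The basic estimate

Let $M$ be a Cartan–Hadamard manifold of dimension $\nu\ge2$. We write $\log_y=\exp_y^{-1}$, and $T(y,z)$ for the unit vector at $y$ pointing to $z$. The point $z$ may lie at infinity.

With Section 5 in mind, we allow the second distance in (1.1) to be replaced by a *penalty*. This is a symmetric, jointly geodesically convex function $D\ge0$ on $M\times M$ which is $1$-Lipschitz in each argument. We put $\mathrm{TV}(y)=\sum_{i\sim j}D(y_i,y_j)$ and denote the functional by $J$. Its minimizer $x$ satisfies

$$
J(y)\ge J(x)+\frac12\sum_i d^2(x_i,y_i),\qquad d(x_i,f_i)\le\alpha k_i. \tag{2.1}
$$

The first inequality is strong convexity. If the second failed, moving $x_i$ toward $f_i$ would decrease $J$.

The idea is that noise in negative curvature increases expected distances by a definite amount, even between points that are far apart. Noise therefore adds a definite amount of variation to every image.

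**Proposition 1.** *Let the $f_i$ be independent with finite second moments. Suppose that, for some $\delta\ge0$,*

$$
\mathbb E\,D(f_i,z)\ge D(g_i,z)+\delta\qquad\text{for all } i \text{ and all } z\in M. \tag{2.2}
$$

*Then $G(g)\ge\frac1N\sum_i(2\delta\alpha k_i-\alpha^2k_i^2)$. For $\alpha=\delta\sum k_i/\sum k_i^2$ this bound equals $\theta\delta^2$.*

*Proof.* With $t_i=d(x_i,f_i)$, the Lipschitz property gives

$$
J(x)\ge\alpha\mathrm{TV}(f)+\sum_i\big(\tfrac12t_i^2-\alpha k_it_i\big)\ge\alpha\mathrm{TV}(f)-\tfrac12\alpha^2\sum_ik_i^2.
$$

Taking $y=g$ in (2.1), we get

$$
\sum_i\big[d^2(f_i,g_i)-d^2(x_i,g_i)\big]\ge2\alpha\big(\mathrm{TV}(f)-\mathrm{TV}(g)\big)-\alpha^2\sum_ik_i^2.
$$

Independence and two applications of (2.2) give $\mathbb ED(f_i,f_j)\ge D(g_i,g_j)+2\delta$. There are $\frac12\sum k_i$ pairs of neighbors, and the claim follows. $\square$

### 2.2. Symmetric spaces

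From now on $M$ is also symmetric, with base point $o$. The letters $c,C$ denote positive constants depending only on $M$ and $D$, unless stated otherwise. We use the following standard facts [5, 9, 10].

For a unit vector $u$, let $\lambda_1^2,\dots,\lambda_{\nu-1}^2$, with $\lambda_l\ge0$, be the eigenvalues of $-R(\cdot,u)u$ on $u^\perp$. Put $\eta(u)=\sum\lambda_l$. The Busemann function $b$ of the ray with direction $u$ is smooth and convex, with $|\nabla b|=1$ and $\Delta b\equiv\eta(u)$. For $u=T(y,z)$ and $t=d(y,z)$,

$$
\Delta_yd(y,z)=\sum_l\lambda_l\coth(\lambda_lt), \tag{2.3}
$$

where a term with $\lambda_l=0$ is read as $1/t$. We set $h_-=\min\eta$ and $h_+=\max\eta$. Then $h_->0$ if and only if $M$ has no Euclidean factor.

The solvable Iwasawa group $S$, including the translations of the Euclidean factor, acts simply transitively by isometries. We identify $M$ with $S$ and $o$ with the identity. Let $\mathfrak a\subset T_oM$ be the Cartan subspace, again including the Euclidean factor. Let $2\rho\in\mathfrak a$ be the sum of the positive roots $\beta$ with their multiplicities $m_\beta$. Then

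$$
|2\rho|=h_+,\qquad \operatorname{tr}\operatorname{ad}v=\langle2\rho,v\rangle\quad(v\in T_oM).
$$

Since the curvature is nonpositive and bounded, Hessian comparison gives, for points $f,g$ at distance $r$ and $V\in T_fM$,

$$
0\le d^2(\exp_fV,g)-\big(r^2-2\langle V,\log_fg\rangle+|V|^2\big)\le C(r+|V|)^2|V|^2. \tag{2.4}
$$

Our noise model is $f_i=g_i\varepsilon_i$, where the $\varepsilon_i$ are independent copies of a random point $\varepsilon$. We call the noise *centered* if $\varepsilon$ has a finite second moment and $\mathbb E\log_o\varepsilon=0$. This says that $g_i$ is the intrinsic mean of $f_i$.

**Theorem 2.** *Let $D=d$, and let the noise be centered and have a density.*

*(i) If $M$ has no Euclidean factor, there is $\delta>0$ such that $G(g)\ge\alpha(2\delta-4\alpha)>0$ for all $0<\alpha<\delta/2$, all image sizes and all $g$.*

*(ii) If $M$ has a Euclidean factor, then $\inf_gG(g)\le-\frac{\alpha^2}N\sum_ik_i^2<0$ for all $\alpha>0$ and all image sizes.*

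*Proof.* Let $b$ be a Busemann function with $b(o)=0$. By centering,

$$
\mathbb E\,b(\varepsilon)=\mathbb E\big[b(\varepsilon)-\langle\nabla b(o),\log_o\varepsilon\rangle\big].
$$

The integrand is nonnegative by convexity. It vanishes only if $\log_o\varepsilon$ lies in the kernel of $\operatorname{Hess}b(o)$. Since $\varepsilon$ has a density,

$$
\mathbb E\,b(\varepsilon)>0\quad\text{whenever }\Delta b>0. \tag{2.5}
$$

These expectations depend continuously on the direction of the ray. Their minimum $\delta$ is therefore positive if $h_->0$.

For the Busemann function $b$ of a ray from $g_i$ through $z$, we have $d(y,z)-d(g_i,z)\ge b(y)-b(g_i)$ for all $y$. Hence (2.2) holds with this $\delta$, and Proposition 1 gives (i).

For (ii), take a geodesic $\gamma(t)=\exp(tH)$ with a unit vector $H\in\mathfrak a$. Let $g$ be the checkerboard with values $\gamma(0)$ and $\gamma(t)$, and let $t\to\infty$ with the $\varepsilon_j$ fixed.

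Fix $i$, put $s=\alpha k_i$, and translate so that $g_i=o$. By (2.1), the neighbors $x_j$ stay at bounded distance from $\gamma(\pm t)$, with a common sign. Thus $T(\cdot,x_j)\to-\nabla b$ locally uniformly, where $b$ belongs to the corresponding end of $\gamma$. The optimality condition

$$
\log_{x_i}f_i+\alpha\sum_{j\sim i}T(x_i,x_j)=0 \tag{2.6}
$$

shows that $x_i\to\exp_{f_i}(-s\nabla b(f_i))$. By dominated convergence and (2.4), the limit of the gain at pixel $i$ is at most

$$
2s\,\mathbb E\langle-\nabla b(\varepsilon),\log_\varepsilon o\rangle-s^2. \tag{2.7}
$$

If $H$ is tangent to the Euclidean factor, then $b$ is a linear coordinate of that factor, and the expectation vanishes by centering. This proves (ii). $\square$

## 3. The size of the guarantee for Gaussian noise

We now let $\varepsilon$ have the Riemannian Gaussian density $p\propto\exp(-d^2(\cdot,o)/2\sigma^2)$ with respect to the volume [20]. This law is invariant under all isometries fixing $o$, so it is centered. Write $r=d(\varepsilon,o)$. For $\sigma\le1$, volume comparison gives

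$$
p\le C\sigma^{-\nu}e^{-r^2/2\sigma^2},\qquad \mathbb E[r^le^{4r}]\le C_l\,\sigma^l\quad(l\ge0). \tag{3.1}
$$

Since $\sigma^2\nabla p(y)=p(y)\log_yo$, integration by parts gives

$$
\mathbb E\langle X(\varepsilon),\log_\varepsilon o\rangle=-\sigma^2\,\mathbb E\operatorname{div}X(\varepsilon) \tag{3.2}
$$

for bounded smooth vector fields with bounded divergence.

Let $\Gamma_D=\sup_\alpha\inf_gG(g)$ be the best guaranteed gain of TV denoising with penalty $D$. Let $\Gamma^*$ be the supremum of the guaranteed gain over all measurable estimators $M^N\to M^N$.

**Theorem 3.** *For all $\sigma>0$ and all image sizes,*

$$
\Gamma_d\le\theta h_-^2\sigma^4,\qquad\Gamma^*\le h_+^2\sigma^4.
$$

*Both as $\sigma\to0$ and as $\sigma\to\infty$, these are equalities up to $o(\sigma^4)$, uniformly in the image size. If $h_->0$, the choice $\alpha=h_-\sigma^2\sum k_i/\sum k_i^2$ attains the first bound in both limits.*

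We need three lemmas. The first is an instance of the Hunt–Stein theorem, and we include its short proof. Put

$$
\mathcal R(a)=\mathbb E\,d^2(\varepsilon a,o)\quad(a\in S),\qquad R^*=\min_a\mathcal R(a).
$$

The estimator $x_i=f_ia$ has expected squared error $\mathcal R(a)$ at each pixel, for every $g$.

**Lemma 4.** *For every estimator and every nonempty set $I$ of pixels,*

$$
\sup_g\frac1{|I|}\sum_{i\in I}\mathbb E\,d^2(x_i,g_i)\ge R^*.
$$

*In particular, $\Gamma^*=\mathbb Er^2-R^*$.*

*Proof.* Let $\mu$ be a right Haar measure, $Q=Q^{-1}$ a compact neighborhood of $o$, and $\zeta>0$. The group $S$ is solvable, hence amenable. By the Følner condition [6], there is a compact set $U$ of positive measure with $\mu(UQ)\le(1+\zeta)\mu(U)$.

Draw the $g_i$ independently from $\mu$, normalized on $UQ$. Condition on the data at the pixels other than $i$, and write $x_i=f_i\,a(f_i)$. Substituting $y=g_i\varepsilon$, we find that the Bayes risk at $i$ is

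$$
\frac1{\mu(UQ)}\int\mathbb E\big[1_{\{y\varepsilon^{-1}\in UQ\}}d^2(\varepsilon a(y),o)\big]\,d\mu(y)\ \ge\ \frac1{1+\zeta}\inf_a\mathbb E\big[1_{\{\varepsilon\in Q\}}d^2(\varepsilon a,o)\big].
$$

As $Q$ increases to $S$, the functions of $a$ on the right increase to $\mathcal R$. They are continuous and uniformly coercive, so their infima tend to $R^*$ by Dini's theorem. Finally let $\zeta\to0$. $\square$

For $v\in T_oM$ we have $\varepsilon\exp_ov=\exp_\varepsilon X_v(\varepsilon)$. Here $X_v$ is the left-invariant field with value $v$ at $o$, and its divergence is $-\langle2\rho,v\rangle$. So (2.4) and (3.2) give

$$
0\le\mathcal R(\exp_ov)-\big(\mathbb Er^2-h_+^2\sigma^4+|v-2\sigma^2\rho|^2\big)\le C|v|^2\,\mathbb E(r+|v|)^2.
$$

It follows that $\Gamma^*\le h_+^2\sigma^4$ for all $\sigma$. Let $\exp_ov^*$ minimize $\mathcal R$. For $\sigma\le1$, comparison with $v=2\sigma^2\rho$ yields

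$$
\Gamma^*\ge h_+^2\sigma^4-C\sigma^6,\qquad|v^*-2\sigma^2\rho|\le C\sigma^3. \tag{3.3}
$$

We call a penalty *regular* if there is a symmetric function $\ell\ge0$ on $M\times M$, $2$-Lipschitz in each argument, with two properties:

- For each $z$, the set $\{\ell(\cdot,z)=0\}$ has volume zero.
- On $\{\ell>0\}$ the penalty is smooth, and $\Lambda(y,z):=\Delta_yD(y,z)$ satisfies $c/\ell\le\Lambda\le C(1+1/\ell)$.

By (2.3), the distance is regular with $\ell=d$, and $\Lambda\ge h_-$. We write $\mathbb E_i$ for the expectation over $f_i$ with all other data fixed.

**Lemma 5.** *Let $D$ be regular, $\sigma\le1$, $\alpha\le C_0\sigma^2$ and $s=\alpha k_i$. Then, with $C$ depending also on $C_0$,*

$$
\mathbb E_i\big[d^2(f_i,g_i)-d^2(x_i,g_i)\big]\ge2\alpha\sigma^2(1-C\sqrt\sigma)\sum_{j\sim i}\mathbb E_i\Lambda(f_i,f_j)-s^2-C\sigma^5.
$$

*Proof.* We may assume $g_i=o$. Let $\ell_j$ and $\Lambda_j$ be the values of $\ell$ and $\Lambda$ at $(f_i,f_j)$. Put $V=\log_{f_i}x_i$ and $W=-\alpha\sum_{j\sim i}\nabla_yD(f_i,f_j)$. We claim that

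$$
|V-W|\le C\alpha^2\sum_{j\sim i}(1+1/\ell_j). \tag{3.4}
$$

If some $\ell_j\le32\alpha$, this follows from $|V-W|\le8\alpha$.

Otherwise (2.1) gives $\ell\ge\ell_j/2$ on the geodesic from $(f_i,f_j)$ to $(x_i,x_j)$. There the full Hessian of $D$ is positive semidefinite, with trace at most $C(1+1/\ell_j)$. The same bound therefore holds for its norm. By optimality, $V$ is the parallel transport of $-\alpha\sum_j\nabla_yD(x_i,x_j)$ to $f_i$. This proves (3.4).

By (2.4) and (3.4),

$$
r^2-d^2(x_i,o)\ge2\langle W,\log_{f_i}o\rangle-C\alpha^2r\sum_j(1+\Lambda_j)-s^2-C(r+s)^2s^2. \tag{3.5}
$$

Convex functions are subharmonic [8]. So the distributional Laplacian of $D(\cdot,f_j)$ is a nonnegative measure, and it dominates $\Lambda(\cdot,f_j)\,d\mathrm{vol}$. Testing with a cutoff function shows that its mass on a ball of radius $t$ is at most $Ce^{Ct}$. Integration by parts as in (3.2) now gives

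$$
\mathbb E_i\langle W,\log_{f_i}o\rangle\ge\alpha\sigma^2\sum_j\mathbb E_i\Lambda_j.
$$

The mass bound and (3.1), summed over annuli of width one, give $\mathbb E_i[r\Lambda_j;\,r>\sqrt\sigma]\le C\sigma$. Hence $\mathbb E_i[r\Lambda_j]\le\sqrt\sigma\,\mathbb E_i\Lambda_j+C\sigma$. Taking expectations in (3.5) completes the proof. $\square$

**Lemma 6.** *As $\sigma\to\infty$, we have $\mathbb Er^2=(h_+^2+o(1))\sigma^4$ and $\mathbb E\,b(\varepsilon)\ge(\Delta b-o(1))\sigma^2$, uniformly over Busemann functions with $b(o)=0$.*

*Proof.* In polar coordinates [10], $\varepsilon=\kappa\exp_oH$. Here $\kappa$ is uniform on the isotropy group of the non-Euclidean factor. Independently, $H$ has a density on the positive Weyl chamber proportional to

$$
e^{-|H|^2/2\sigma^2}\prod_{\beta>0}\sinh^{m_\beta}\beta(H)\ \propto\ e^{-|H-2\sigma^2\rho|^2/2\sigma^2}\prod_{\beta>0}\big(1-e^{-2\beta(H)}\big)^{m_\beta}.
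$$

The last product, extended by zero outside the chamber, lies in $[0,1]$. Since $\beta(\rho)>0$, it tends to $1$ in probability under the displayed Euclidean Gaussian. Therefore $\mathbb E|H-2\sigma^2\rho|^2=O(\sigma^2)$, which gives the first claim.

The function $F_b(t)=\int b(\kappa\exp_o(2t\rho))\,d\kappa$ is convex and Lipschitz, and $F_b(0)=0$. So $F_b(t)/t$ increases to a finite limit. With $\varepsilon'=\kappa\exp_o(2H)$ we have, uniformly in $b$,

$$
\mathbb Eb(\varepsilon)=F_b(\sigma^2)+O(\sigma),\qquad\mathbb Eb(\varepsilon')=F_b(2\sigma^2)+O(\sigma).
$$

By convexity, $b(\varepsilon')-b(\varepsilon)\ge-\langle\nabla b(\varepsilon),\log_\varepsilon o\rangle$. By (3.2) the right side has expectation $\sigma^2\Delta b$. Dividing by $\sigma^2$ shows that $\lim_{t\to\infty}F_b(t)/t\ge\Delta b$.

Thus the continuous functions $b\mapsto(\Delta b-F_b(t)/t)_+$ decrease to zero on the compact sphere of directions. By Dini's theorem they do so uniformly. $\square$

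*Proof of Theorem 3.* Take the checkerboard from the proof of Theorem 2 with $\eta(H)=h_-$. By (2.7) and (3.2),

$$
\inf_gG(g)\le\frac1N\sum_i\big(2\alpha k_ih_-\sigma^2-\alpha^2k_i^2\big)\le\theta h_-^2\sigma^4.
$$

If $h_-=0$, letting $\alpha\to0$ shows that $\Gamma_d=0$. Otherwise take the stated $\alpha$. As $\sigma\to0$, Lemma 5 gives $G(g)\ge\theta h_-^2\sigma^4-C\sigma^{9/2}$. As $\sigma\to\infty$, Lemma 6 shows that the constant $\delta$ in the proof of Theorem 2 is at least $(h_--o(1))\sigma^2$, and Proposition 1 applies.

For $\Gamma^*$ only the lower bound as $\sigma\to\infty$ remains. Choose $b$ with $\Delta b=h_+$ and put $s=h_+\sigma^2$. The point $x_i=\exp_{f_i}(-s\nabla b(f_i))$ minimizes $\frac12d^2(\cdot,f_i)+sb$. Strong convexity gives

$$
d^2(f_i,g_i)-d^2(x_i,g_i)\ge2s\big(b(f_i)-b(g_i)\big)-s^2,
$$

and Lemma 6 completes the proof. $\square$

## 4. Exact minimaxity in hyperbolic space

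Let $M=\mathbb H^\nu$, with curvature $-1$, and let $D=d$. Then $h_-=h_+=h:=\nu-1$.

We first identify the estimator attaining $R^*$. In the upper half-space model, $S$ consists of the dilations composed with horizontal translations. The function $\mathcal R(a)=\mathbb E\,d^2(a,\varepsilon^{-1})$ is strictly convex and invariant under $O(\nu-1)$. Its minimizer therefore lies on the vertical axis. By (3.3) it lies above $o$ for small $\sigma$, at distance

$$
s^*=h\sigma^2+O(\sigma^3).
$$

So moving each datum a distance $s^*$ toward $\infty$ has risk $R^*$. By isotropy of the noise, the same holds for any other fixed point at infinity. The TV denoiser singles out no such point, and yet it does strictly better on every image.

**Theorem 7.** *There is $\sigma_0=\sigma_0(\nu)>0$ with the following property. Let $\sigma\le\sigma_0$, $k\in\{1,2,3,4\}$ and $\alpha=s^*/k$. Then, for every image size, every ground truth $g$ and every pixel $i$ with $k$ neighbors, the minimizer of (1.1) satisfies*

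$$
\mathbb E\,d^2(x_i,g_i)<R^*.
$$

*Consequently, $\sup_g\mathbb E\,d^2(x_i,g_i)=R^*$, the least value possible for any estimator.*

The cases $k=4$ and $k=2$ cover the interior pixels of images and of signals. The proof uses only that all degrees are at most four. With periodic boundary conditions, (1.1) is therefore minimax for the total squared error.

The proof compares $x_i$ with shifts toward points at infinity which are determined by the other pixels. We need to know how directions change with the point of view.

**Lemma 8.** *Let $d(y,y')=\tau>0$ and $\mathbf e=T(y',y)$, and identify the tangent spaces at $y$ and $y'$ by parallel transport. Let $z\ne y,y'$ be at distance $t\in(0,\infty]$ from $y$. Put $q=\coth t$, and write $T(y,z)=\lambda\mathbf e+u^\perp$ with $u^\perp\perp\mathbf e$. Then*

$$
T(y',z)=P/|P|,\qquad P=u^\perp+(\lambda\cosh\tau+q\sinh\tau)\,\mathbf e.
$$

*For finite $t$ we have $|P|=\sinh d(y',z)/\sinh t$. For $q=1$ we have $|P|=\cosh\tau+\lambda\sinh\tau$.*

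*Proof.* In the hyperboloid model, $z/\sinh t=qy+\lambda\mathbf e+u^\perp$ and $y'=y\cosh\tau-\mathbf e\sinh\tau$, with $\mathbf e$ taken at $y$. The transport of $\mathbf e$ to $y'$ is $-y\sinh\tau+\mathbf e\cosh\tau$. Projecting $z/\sinh t$ onto the tangent space at $y'$ gives $P$. The case $t=\infty$ follows by passing to the limit. $\square$

*Proof of Theorem 7.* The last assertion follows from the first and Lemma 4. For the first, we fix all data except $f_i$ and show that $\mathbb E_id^2(x_i,g_i)<R^*$. We assume $g_i=o$ and write

$$
f=f_i,\quad r=d(f,o),\quad s=s^*,\quad L=\min_{j\sim i}d(o,f_j).
$$

We take $\sigma_0$ so small that $4s\le1$. By (2.1), no pixel moves by more than $1$.

Suppose first that $L\le10$. We have $\Lambda=h\coth d\ge h$. For small $\sigma$ the event $r\le1$ has probability at least $\frac12$, so a neighbor attaining $L$ has $\mathbb E_i\Lambda(f,f_j)\ge h+c$. By Lemma 5 the conditional gain is at least $h^2\sigma^4+c\sigma^4-C\sigma^{9/2}$. For small $\sigma$ this exceeds $h^2\sigma^4\ge\mathbb Er^2-R^*$, as required.

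Now suppose that $L>10$, and put $\omega=e^{-2L}$. The advantage over $R^*$ may be as small as a multiple of $\sigma^4\omega$, so all errors must be controlled relative to $\omega$.

Let $x'$ be the minimizer of (1.1) when $f_i$ is replaced by $o$. For $j\sim i$, let $\xi_j$ be the endpoint of the ray from $o$ through $x'_j$. Neither $x'_j$ nor $\xi_j$ depends on $f$. In $T_fM$ we define

$$
V=\log_fx_i,\qquad u_j=T(f,x_j),\qquad v_j=T(f,x_j'),\qquad w_j=T(f,\xi_j),
$$

and $\psi(U)=d^2(\exp_fU,o)$. A bar denotes the average over the $k$ neighbors. For unit vectors we write

$$
\operatorname{var}(w)=1-|\bar w|^2=\frac1{2k^2}\sum_{j,l}|w_j-w_l|^2.
$$

Since $\mathbb E_i\psi(sw_j)=R^*$, it suffices to show that

$$
\Xi=\psi(V)-\frac1k\sum_j\psi(sw_j)
$$

has negative expectation.

On the event $r>L/2$ we have $\Xi\le(r+s)^2\le(r+s)^2r^3e^{4r}\omega$. By (3.1),

$$
\mathbb E_i[\Xi;\,r>L/2]\le C\sigma^5\omega. \tag{4.1}
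$$

In Steps 1–4 we assume $r\le L/2$.

*Step 1: the neighbors hardly react to $f$.* Put $\phi=d(x_i,\cdot)-d(x_i',\cdot)$. Both $x_i$ and $x_i'$ lie within distance $r+1$ of $o$. A point $z$ in the unit ball around a neighboring datum $f_j$ has $d(z,o)\ge L-1>r+1$. Hence the angles at $z$ between $o$ and $x_i$, and between $o$ and $x_i'$, are acute. By the law of sines they are at most $Ce^{r-L}$. So $|\nabla\phi|\le Ce^{r-L}$ on these balls.

The restrictions of $x$ and $x'$ to the pixels other than $i$ minimize two strongly convex functionals whose difference is $\alpha\sum_{j\sim i}\phi(y_j)$. Adding the two strong convexity inequalities gives

$$
\sum_{l\ne i}d^2(x_l,x_l')\le\alpha\sum_{j\sim i}\big(\phi(x_j')-\phi(x_j)\big)\le Cse^{r-L}\max_{j\sim i}d(x_j,x_j').
$$

Thus $d(x_j,x'_j)\le Cse^{r-L}$. On the same balls, the differential of $T(f,\cdot)$ has norm $1/\sinh d(f,\cdot)\le Ce^{r-L}$. Therefore

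$$
|u_j-v_j|\le Cs\,e^{2r}\omega. \tag{4.2}
$$

*Step 2: a finite target is better than one at infinity.* Apply Lemma 8 with $y=o$ and $y'=f$. Let $z$ move along the ray from $\xi_j$ to $x_j'$, so that $q$ increases from $1$ to $q_j=\coth d(o,x'_j)\le1+C\omega$. Throughout, $\frac12e^{-r}\le|P|\le2e^r$.

Let $\varphi_j$ be the angle at $o$ between $f$ and $x'_j$. Then $|u^\perp|=\sin\varphi_j$, and $P/|P|$ turns toward $\mathbf e=T(f,o)$ with angular speed $\sin\varphi_j\sinh r/|P|^2$. Hence

$$
|v_j-w_j|\le Cre^{3r}\omega,\qquad\langle v_j-w_j,\mathbf e\rangle=\int_1^{q_j}\frac{\sin^2\varphi_j\,\sinh r}{|P|^3}\,dq\ge0. \tag{4.3}
$$

For a unit vector $v$, the law of cosines reads

$$
\cosh\sqrt{\psi(sv)}=\cosh r\cosh s-\sinh r\sinh s\,\langle v,\mathbf e\rangle.
$$

It follows that $\psi(sv_j)\le\psi(sw_j)$ for every $j$.

A neighbor attaining $L$ has $q_j-1\ge c\omega$. For this neighbor and $r\le1$, the difference $\psi(sw_j)-\psi(sv_j)$ is at least $c\,s\,\omega\,r^2\sin^2\varphi_j$. The direction of $f$ is uniform and independent of $r$, and $\mathbb E[r^2;\,r\le1]\ge c\sigma^2$. We conclude that

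$$
\mathbb E_i\Big[\frac1k\sum_j\big(\psi(sv_j)-\psi(sw_j)\big);\,r\le L/2\Big]\le-c\sigma^4\omega. \tag{4.4}
$$

*Step 3: the displacement is almost $s\bar v$.* Put $t_j=T(x_i,x_j)$, transported to $f$. Since $d(x_i,x_j)\ge L-r-2\ge3$, condition (2.6) holds and gives $V=s\bar t$. We claim that

$$
|\bar u-\bar t|\le Cs\big(\operatorname{var}(t)+e^{2r}\omega\big). \tag{4.5}
$$

This is trivial if $V=0$. Otherwise apply Lemma 8 with $y=x_i$, $y'=f$, $\tau=|V|\le s$ and $\mathbf e=V/|V|$. Write $t_j=\lambda_j\mathbf e+t_j^\perp$. Then $\sum_jt_j^\perp=0$ and $\bar\lambda=|\bar t|$.

Replacing $q=\coth d(x_i,x_j)$ by $1$ changes $u_j$ by at most $Cse^{2r}\omega$. After this replacement,

$$
u_j-t_j=\Big(\frac1{|P_j|}-1\Big)t_j^\perp+\frac{(1-\lambda_j^2)\sinh\tau}{|P_j|}\,\mathbf e,\qquad|P_j|=e^\tau-(1-\lambda_j)\sinh\tau.
$$

This equals $(e^{-\tau}-1)t_j^\perp+O(s(1-\lambda_j))$. The first term averages to zero, and $1-\bar\lambda\le\operatorname{var}(t)$. This proves (4.5).

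By (4.2), the bound (4.5) also holds with $\bar v$ in place of $\bar u$. Moreover, $\operatorname{var}(t)\le\operatorname{var}(v)+2|\bar v-\bar t|$. For small $s$ the last term can be absorbed, and we obtain

$$
|V-s\bar v|\le Cs^2\big(\operatorname{var}(v)+e^{2r}\omega\big). \tag{4.6}
$$

*Step 4: averaging the directions.* On the ball $|U|\le s$, the map $\exp_f$ does not decrease lengths and has bounded first and second derivatives. Also $\operatorname{Hess}d^2(\cdot,o)\ge2$. On this ball, therefore,

$$
|\nabla\psi|\le C(r+s),\qquad\operatorname{Hess}\psi\ge2-C(r+s).
$$

Taylor's formula at $s\bar v$, together with (4.6), gives

$$
\psi(V)\le\frac1k\sum_j\psi(sv_j)-s^2\big(1-C_1(r+s)\big)\operatorname{var}(v)+Cs^2(r+s)e^{2r}\omega,
$$

where $C_1$ depends only on $\nu$. By (4.3), $|\operatorname{var}(v)-\operatorname{var}(w)|\le Cre^{3r}\omega$. Hence

$$
\psi(V)\le\frac1k\sum_j\psi(sv_j)-s^2\big(1-C_1(r+s)\big)\operatorname{var}(w)+Cs^2(r+s)e^{4r}\omega. \tag{4.7}
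$$

*Step 5: taking expectations.* By (3.1), the last term of (4.7) contributes at most $C\sigma^5\omega$.

For the middle term, let $\Sigma$ be the value of $\operatorname{var}(w)$ when $f=o$. By Lemma 8 with $q=1$, the map $T(o,\xi)\mapsto T(f,\xi)$ is a Möbius transformation of the unit sphere. Its conformal factor is $1/|P|\in[e^{-r},e^r]$. Such a map multiplies a chord by the geometric mean of the factors at its endpoints. Thus $e^{-2r}\Sigma\le\operatorname{var}(w)\le e^{2r}\Sigma$, and

$$
\mathbb E_i\big[(1-C_1(r+s))\operatorname{var}(w);\,r\le L/2\big]\ge\Sigma\,\Big(\mathbb E[e^{-2r};\,r\le1]-C_1\mathbb E[(r+s)e^{2r}]\Big).
$$

The right side is nonnegative for small $\sigma$, so the middle term of (4.7) can be dropped in expectation.

Combining this with (4.1) and (4.4), we get

$$
\mathbb E_i\,\Xi\le(-c\sigma^4+C\sigma^5)\,\omega.
$$

The constants depend only on $\nu$. The right side is therefore negative for $\sigma\le\sigma_0(\nu)$. $\square$

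## 5. Applications

### 5.1. Positive matrices with the Riemannian regularizer

Let $\mathrm{Pos}_n$ be the space of positive definite $n\times n$ matrices with the metric $\operatorname{tr}(A^{-1}VA^{-1}W)$; in this section $n$ is the matrix size. The case $n=3$ is the data space for diffusion tensor imaging in [24].

The Cartan subspace consists of the diagonal matrices $H$. The positive roots are $(H_a-H_b)/2$ for $a<b$, each of multiplicity one. Therefore

$$
\eta(H)=\frac12\sum_{a<b}|H_a-H_b|,\qquad h_+^2=\frac{n(n^2-1)}{12}.
$$

The multiples of the identity form a Euclidean factor. By Theorem 2, for every $\alpha$ there are tensor images which (1.1) makes worse.

On the submanifold $\det A=1$, the value of $h_+$ is the same. The minimum of $\eta$ over unit vectors is attained on an extreme ray of the Weyl chamber. On the $j$th such ray, $\eta^2=nj(n-j)/4$. Hence

$$
h_-^2=\frac{n(n-1)}4,\qquad\frac{h_-^2}{h_+^2}=\frac3{n+1}.
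$$

For $n=2$ this submanifold is a rescaled hyperbolic plane, and Theorem 7 applies. For $n=3$ and large images, (1.1) attains three quarters of the optimal guarantee in both noise limits. By Lemma 6, at high noise this asymptotically reduces the expected squared error of every image by a factor of at least four, or about $6$ dB.

### 5.2. Diffusion tensors with Hilbert's projective metric

For $A,B\in\mathrm{Pos}_3$, let $H_1\ge H_2\ge H_3$ be the logarithms of the eigenvalues of $B^{-1}A$. We put

$$
D(A,B)=\frac{H_1-H_3}{\sqrt2}.
$$

Up to normalization this is Hilbert's projective metric. We use it in the regularizer only; the data term and the error remain Riemannian.

**Theorem 9.** *On $\mathrm{Pos}_3$, TV denoising with the penalty $D$ has the following properties.*

*(i) For every centered noise with a density and all sufficiently small $\alpha>0$, the guaranteed gain is positive, uniformly in the image size.*

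*(ii) For Gaussian noise, $\Gamma_D\ge(\theta-o(1))\,\Gamma^*$ both as $\sigma\to0$ and as $\sigma\to\infty$, uniformly in the image size.*

*Proof.* The number $H_1$ is the least $t$ with $A\le e^tB$. Geodesic midpoints are matrix geometric means, which are monotone and homogeneous [2]. So $H_1$ is jointly convex. The same holds for $-H_3$, which is obtained by exchanging $A$ and $B$.

The description of $H_1$ also gives the triangle inequality for $D$. Since $D\le d$, it follows that $D$ is a penalty.

Put $\ell=\min(H_1-H_2,H_2-H_3)$. Each $H_a$ is $1$-Lipschitz in each argument by the min–max principle, so $\ell$ is $2$-Lipschitz. It vanishes only where eigenvalues coincide. Elsewhere $D$ is smooth, and the formula for the radial part of the Laplacian [10] gives

$$
\sqrt2\,\Lambda=\frac12\coth\frac{H_1-H_2}2+\frac12\coth\frac{H_2-H_3}2+\coth\frac{H_1-H_3}2.
$$

Thus $D$ is regular, and $\Lambda\ge\sqrt2=h_+$. Lemma 5 with $\alpha=h_+\sigma^2\sum k_i/\sum k_i^2$, together with Theorem 3, proves (ii) as $\sigma\to0$.

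For a unit vector $v\in\mathbb R^3$, put $b_v^\pm(A)=\log(v^TA^{\pm1}v)$. These are the Busemann functions of the rays $\exp(\mp t\,vv^T)$, and their Laplacian equals $1$. The Rayleigh quotient gives

$$
\sqrt2\,D(A,B)=\max_v\big(b_v^+(A)-b_v^+(B)\big)+\max_w\big(b_w^-(A)-b_w^-(B)\big).
$$

Choosing $v$ and $w$ optimal for the pair $(g_i,z)$, we obtain

$$
\sqrt2\,\big(D(f_i,z)-D(g_i,z)\big)\ge b_v^+(f_i)-b_v^+(g_i)+b_w^-(f_i)-b_w^-(g_i).
$$

The normalized Busemann functions with Laplacian $1$ form a compact family. By (2.5), condition (2.2) therefore holds with some $\delta>0$ independent of $g$. For Gaussian noise, Lemma 6 allows $\delta=(\sqrt2-o(1))\sigma^2$ as $\sigma\to\infty$. Proposition 1 now gives (i) and the rest of (ii). $\square$

The modified model fits the proximal splitting scheme of [1, 24]. After a congruence, two neighboring tensors are diagonal. The value of the proximal mapping of $D$ at this pair is unique, so it is invariant under conjugation by diagonal sign matrices, and hence diagonal. The proximal step thus reduces to that of the function $\max_aH_a-\min_aH_a$ on $\mathbb R^3$. The step for the data term is the usual geodesic average [7, 24].

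## 6. Conclusion and future research

On a symmetric Cartan–Hadamard manifold without Euclidean factor, TV denoising lowers the expected error of every image. In hyperbolic space at low noise, no estimator offers a better worst-case guarantee at interior pixels. For diffusion tensors, Hilbert's metric gives the corresponding asymptotic statement.

The threshold $\sigma_0$ produced by our proof is small, and we have not tried to optimize it. Theorem 3 shows that TV denoising of large hyperbolic images is also optimal to leading order at high noise. We do not know whether Theorem 7 holds for all $\sigma$, or for the other symmetric spaces of rank one.
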